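# Krylov–Bellman boosting on arbitrary Markov chains: Exact rates and error floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov–Bellman boosting (KBB) evaluates a policy by fitting the Bellman residual, adding the fit to a set of features, and recomputing the least-squares temporal difference (LSTD) solution. Xia and Wainwright proved geometric convergence, up to an error floor, for reversible chains. We determine the behavior of the inexact algorithm on every stationary Markov chain. Its error after $n$ rounds is bounded by three terms: one that decays at the rate of an error-free Krylov method, a floor set by the regression bias and the LSTD error, and a variance term of order $n^{-1/2}$. Each term is necessary for every chain. In particular, KBB is super-linear up to its floor exactly when the spectrum of the transition operator has logarithmic capacity zero. For compact transition operators, we give an explicit super-linear bound in terms of singular values. For reversible chains, we reduce the guaranteed number of rounds per halving of the error from order $(1-\gamma)^{-2}$ to order $(1-\gamma)^{-1/2}$.

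## 1 Introduction

On a general state space, each round of an iterative method for policy evaluation requires a non-parametric regression, usually on fresh data. The cost of such a method therefore depends on how many rounds it needs and on how much it amplifies the regression errors. The standard benchmark is fitted value iteration (FVI) [18]. With discount factor $\gamma$ and regression error $\delta$, it converges at rate $\gamma^n$ to an error of $\delta/(1-\gamma)$.

Xia and Wainwright [1] introduced KBB as a faster alternative, building on the Bellman error basis functions of Parr et al. [2] and their link to Krylov spaces [3]. The main theorem of [1] states that, for a reversible chain,

$$
\mathbb E\|V_{t+1}-V^*\|_Q^2\le\Big(1-\frac{\lambda_t^2}{8\Lambda_t}\Big)\|V_t-V^*\|_Q^2+\frac{10}{\Lambda_t}\delta^2+\frac{8\Lambda_t}{\lambda_t^2}\varepsilon^2 . \tag{1}
$$

Here the expectation is over one round, $\varepsilon$ is the LSTD error, and $1-\gamma\le\lambda_t\le\Lambda_t\le1+\gamma$ are restricted spectral values, recalled in Section 3.3.

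This result leaves three gaps. The contraction factor in (1) is never below $3/4$, so it cannot certify the super-linear convergence seen in experiments. In the worst case, it needs order $(1-\gamma)^{-2}$ rounds to halve the error, more than FVI does. Finally, it requires reversibility, and removing this assumption is posed as an open problem in [1].

Much more is known in the absence of errors. Parr et al. [2] showed, without reversibility, that exact residuals improve the approximation error at least as fast as value iteration. They also gave an angle condition under which an approximate residual makes progress. The best asymptotic rate of an exact Krylov method is given by a Green function of the spectrum [4]; see [5, 6] for the related notion of the capacity of an operator. Moret [7] bounded the residuals of exact GMRES by products of singular values.

For inexact Krylov methods, the papers [8, 9] bound the gap between true and computed residuals, and [12] studies super-linear behavior through approximate invariant subspaces. Güttel and Nyman [13] recently obtained a field-of-values rate for flexible GMRES under small relative errors. Kuruzov and Stonyakin [15] showed that Nemirovski's conjugate gradient method remains accelerated under bounded additive errors. To our knowledge, no earlier result gives the error-free spectral rate together with the optimal floor under additive statistical errors.

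### 1.1 Our contributions

We analyze the KBB algorithm without modification, and all of our bounds concern its last iterate.

Theorem 1 applies to every stationary chain. For each $\rho$ above the optimal error-free Krylov rate $\rho_*$, it bounds the root-mean-square error after $n$ rounds by

$$
C\rho^n\|r\|+\frac{\beta+2\varepsilon}{1-\gamma}+C\,\frac{\delta+\varepsilon}{\sqrt n},
$$

where $r$ is the reward and $\beta\le\delta$ is the regression bias. Theorem 2 gives a version with universal constants for compact transition operators, in which $\rho^n$ is replaced by a product of singular values. Theorem 3 gives explicit worst-case bounds, including an accelerated form of (1) under the hypotheses of [1]. Theorem 4 provides the corresponding lower bounds.

### 1.2 A preview

Consider a stable linear system driven by non-degenerate Gaussian noise, as in the linear quadratic experiments of [1]. This chain is generally not reversible, so (1) does not apply. Its transition operator $P$ is Hilbert–Schmidt. Theorem 2 then shows that KBB reaches error $O((\delta+\varepsilon)/(1-\gamma))$ within

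$$
O\Big(1+\|P\|_{\rm HS}^2\log\frac1{1-\gamma}+\log_+\frac{\|r\|}{\delta+\varepsilon}\Big) \tag{2}
$$

rounds. The horizon $1/(1-\gamma)$ enters logarithmically, whereas it enters linearly for value iteration.

### 1.3 Paper organization and notation

Section 2 collects background. Section 3 states the results, Section 4 proves the upper bounds, and Section 5 discusses open questions. The lower bounds are proved in the appendix.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\mu)$. Spectra refer to its complexification. For a real random variable $Z$, we set $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The set $\mathcal P_n$ consists of the real polynomials $p$ of degree at most $n$ with $p(0)=1$.

## 2 Background

### 2.1 Markov reward processes

Fix a Markov kernel with stationary distribution $\mu$, a reward $r\in L^2(\mu)$, and a discount $\gamma\in(0,1)$. The transition operator $P$ has norm one on $L^2(\mu)$. Hence $Q=I-\gamma P$ satisfies

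$$
\langle f,Qf\rangle\ge(1-\gamma)\|f\|^2,\qquad \|Q\|\le2,\qquad \|Q^{-1}\|\le\frac1{1-\gamma}. \tag{3}
$$

The value function is $V^*=Q^{-1}r$. The Bellman residual of $V$ is $\mathcal B(V)=QV-r=Q(V-V^*)$.

The singular values of $P$ are $\sigma_j=\inf\{\|P-F\|:\operatorname{rank}F<j\}$. They satisfy $1=\sigma_1\ge\sigma_2\ge\cdots$, and they dominate the singular values of any restriction or compression of $P$. They tend to zero exactly when $P$ is compact.

### 2.2 Linear function approximation and LSTD

By (3), each finite-dimensional subspace $S$ contains a unique $\bar V$ with $\mathcal B(\bar V)\perp S$. This is the population LSTD solution.

For a reversible chain, $Q$ is self-adjoint and defines the norm $\|f\|_Q^2=\langle f,Qf\rangle$. In that case, $\bar V$ is the $Q$-orthogonal projection of $V^*$ onto $S$.

### 2.3 Krylov subspace methods

Every $V\in\operatorname{span}\{r,Qr,\dots,Q^{n-1}r\}$ has residual $-p(Q)r$ for some $p\in\mathcal P_n$. This motivates the following definition. For a non-empty compact set $A\subset\{z:|z-1|\le\gamma\}$ that is symmetric about the real axis, let

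$$
\rho(A)=\inf_{n\ge1}\ \inf_{p\in\mathcal P_n}\ \max_{z\in A}|p(z)|^{1/n}.
$$

We use a classical fact [4, Ch. 3], [16, Ch. 5]. If $A$ has logarithmic capacity zero, then $\rho(A)=0$. Otherwise $\rho(A)=e^{-g_A(0)}>0$, where $g_A$ is the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus A$.

The *Krylov rate* of the chain is

$$
\rho_*=\rho(\operatorname{spec}Q).
$$

Taking $p(z)=1-z$ shows that $\rho_*\le\gamma$. For a reversible chain, the Green function of an interval gives $\rho_*\le\gamma/(1+\sqrt{1-\gamma^2})$. If some power of $P$ is compact, then the spectrum is countable and $\rho_*=0$.

## 3 Krylov–Bellman boosting and its guarantees

### 3.1 The algorithm and its errors

KBB starts from $S_0=\{0\}$ and $V_0=0$. Round $t=0,1,\dots$ has three steps:

1. Compute an estimate $\phi_{t+1}$ of $\mathcal B(V_t)$.
2. Set $S_{t+1}=\operatorname{span}\{\phi_1,\dots,\phi_{t+1}\}$.
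3. Compute an estimate $V_{t+1}\in S_{t+1}$ of the population LSTD solution $\bar V_{t+1}$ on $S_{t+1}$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $\phi_1,\dots,\phi_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We impose two conditions at every round.

**Reg-Err:** The error $\zeta_t=\phi_{t+1}-\mathcal B(V_t)$ satisfies $\mathbb E_t\|\zeta_t\|^2\le\delta^2$ and $\|\mathbb E_t\zeta_t\|\le\beta$, where $\beta\le\delta$.

**LSTD-Err:** We have $\mathbb E_t\|\mathcal B(V_t)-\mathcal B(\bar V_t)\|^2\le\varepsilon^2$.

The choice $\beta=\delta$ is always allowed, so the bias bound is not an extra assumption. The errors may be dependent or adversarial, and they need not be small relative to the residual. We use the $L^2(\mu)$-norm because it is natural for every chain, and because it is the norm in which [1, Theorem 2] bounds the regression error. We measure performance by

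$$
\mathcal E_n=\big(\mathbb E\|V_n-V^*\|^2\big)^{1/2}.
$$

### 3.2 Convergence guarantees

**Theorem 1 (General KBB bound).** *For any stationary Markov chain and any $\rho>\rho_*$, there is a constant $C$, depending only on $(P,\gamma,\rho)$, with the following property. For every reward and every run of KBB satisfying Reg-Err and LSTD-Err,*

$$
\mathcal E_n\le C\rho^n\|r\|+\frac{\beta+2\varepsilon}{1-\gamma}+C\,\frac{\delta+\varepsilon}{\sqrt n}\qquad\text{for all } n\ge1. \tag{4}
$$

See Section 4.2 for the proof.

The rate does not depend on the size of the errors, and the floor does not depend on $\rho$ or on the chain. The regression variance contributes nothing to the floor.

For compact operators, we can make every constant explicit. Define $\Gamma_0=1$ and

$$
\Gamma_n=\prod_{j=1}^n\frac{\gamma\sigma_j}{1-\gamma\sigma_j},\qquad D_k=\sum_{j=1}^k\log\frac1{1-\gamma^2\sigma_j^2}.
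$$

**Theorem 2 (Explicit super-linear bound).** *Suppose that Reg-Err and LSTD-Err hold, and let $k\ge6$ satisfy $D_k\le k/25$. Then for all $n\ge0$,*

$$
\mathcal E_{n+k}\le\frac1{1-\gamma}\Big\{\Gamma_n\|r\|+\beta+2\varepsilon+101\,\frac{\delta+\varepsilon}{\sqrt k}\Big\}. \tag{5}
$$

See Section 4.4 for the proof.

If $P$ is compact, then $D_k/k\to0$, so all large $k$ are admissible. Moreover $\Gamma_n^{1/n}\to0$, which is super-linear convergence. The term $\Gamma_n$ has the form of Moret's error-free bound [7]. The errors cost only a delay of $k$ rounds, and this delay does not depend on $n$, $\delta$ or $\varepsilon$.

If $P$ is Hilbert–Schmidt, convexity gives $D_k\le\|P\|_{\rm HS}^2\log\frac1{1-\gamma^2}$. Together with the estimate (13) below, this yields the claim (2).

**Some intuition:** The residual at round $t$ is orthogonal to $S_t$, and it lies in $S_{t+1}$ up to the error made in that round. Successive residuals are therefore nearly orthogonal. While they are much larger than the errors, the features span an exact Krylov space of a nearby operator, which gives the fast rate. Once they are comparable to the errors, an average of $k$ of them is smaller by a factor $\sqrt k$, apart from the bias. KBB never forms this average, but LSTD inherits the guarantee of the best residual in its feature space.

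### 3.3 Worst-case bounds

For a reversible chain, the restricted spectral values $\lambda_t$ and $\Lambda_t$ of [1] are the infimum and supremum of $\|z\|^2/\langle z,Q^{-1}z\rangle$ over non-zero $z\perp S_t$. If there is no such $z$, we set both to one.

**Theorem 3 (Bounds over $k$ rounds).** *Let $t\ge0$ and $k\ge1$.*

*(a) For any chain, under Reg-Err and LSTD-Err,*

$$
\mathcal E_{t+k}\le\frac1{1-\gamma}\Big\{\frac{2\,\mathcal E_t}{k}+2\beta+3\varepsilon+4\,\frac{\delta+\varepsilon}{\sqrt k}\Big\}.
$$

*(b) Suppose that the chain is reversible, that Reg-Err and LSTD-Err hold in the $Q$-norm, and that $\mathbb E_s\|V_s-\bar V_s\|_Q^2\le\varepsilon^2$ for all $s$. Then*

$$
\big(\mathbb E_t\|V_{t+k}-V^*\|_Q^2\big)^{1/2}\le\frac1k\sqrt{\frac{\Lambda_t}{\lambda_t}}\;\|V_t-V^*\|_Q+\frac1{\lambda_t}\Big\{\beta+3\varepsilon+3\,\frac{\delta+\varepsilon}{\sqrt k}\Big\}.
$$

See Section 4.6 for the proof, which uses the error conditions only for the indices $t,\dots,t+k$.

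The hypotheses behind (1) imply those of part (b), with $\beta=\delta$. Under these same hypotheses, the two results compare as follows, up to universal constants.

| | Bound (1) | Theorem 3(b) |
|---|---|---|
| Rounds per halving | $\Lambda_t/\lambda_t^2$ | $\sqrt{\Lambda_t/\lambda_t}$ |
| Rounds per halving, worst case | $(1-\gamma)^{-2}$ | $(1-\gamma)^{-1/2}$ |
| Floor in the $Q$-norm | $\delta/\lambda_t+\varepsilon\Lambda_t/\lambda_t^2$ | $(\delta+\varepsilon)/\lambda_t$, tending to $(\beta+\varepsilon)/\lambda_t$ |

### 3.4 Lower bounds and consequences for KBB

**Theorem 4 (Lower bounds).** *Fix $\gamma\in(0,1)$ and $n\ge1$. Parts (a)–(c) hold for every stationary chain.*

*(a) There is a bounded reward $r\ne0$ for which error-free KBB has $\mathcal E_n\ge\frac{\rho_*^n}{4(n+1)}\|r\|$.*

*(b) There is a run with $\varepsilon=0$ for which $\mathcal E_t=\beta/(1-\gamma)$ for all $t$. There is a run with $\delta=0$ for which $\mathcal E_t=\varepsilon/(1-\gamma)$ for all $t\ge1$.*

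*(c) There is a run with $\beta=\varepsilon=0$ and $\|r\|=\delta/\sqrt n$ for which $\mathcal E_n\ge\delta/((1-\gamma)\sqrt{en})$.*

*(d) Given any positive sequence $1=\sigma_1\ge\sigma_2\ge\cdots$, there is a finite chain whose singular values are at most $\sigma_j$, and a reward $r\neq0$, for which error-free KBB has $\mathcal E_n\ge\frac12\gamma^n\sigma_2\cdots\sigma_{n+1}\|r\|$.*

See Appendix A for the proof. Part (a) is a quantitative form of a phenomenon known from the error-free theory [4, 6].

Thus, for each chain, the rate in (4), the coefficient of $\beta$, and the order $n^{-1/2}$ cannot be improved. The coefficient of $\varepsilon$ is optimal within a factor of two. When $\sigma_j\to0$, part (d) shows that the term $\Gamma_n$ in (5) is sharp up to a fixed shift of $n$ and a factor $e^{o(n)}$. This factor is bounded when $\sum_j\sigma_j<\infty$.

Combining Theorems 1 and 4(a) identifies exactly when KBB is super-linear.

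**Corollary 1.** *For every stationary chain, $\rho_*$ is the infimum of the $\rho>0$ for which (4) holds with some constant $C$. In particular, (4) holds for every $\rho>0$ if and only if $\operatorname{spec}P$ has logarithmic capacity zero.*

## 4 Proofs

We begin with notation and two lemmas that are used throughout. The proof of Theorem 1 also uses Theorem 3(a), which depends only on Section 4.1.

### 4.1 Set-up and two auxiliary results

Let $\Pi_t$ be the orthogonal projection onto $S_t$, and define

$$
b_t=\mathcal B(\bar V_t),\qquad \xi_t=(I-\Pi_t)\phi_{t+1}-b_t,\qquad m_t=\min_{V\in S_t}\|\mathcal B(V)\|.
$$

Then $b_t$ is $\mathcal F_t$-measurable, $\xi_t$ is $\mathcal F_{t+1}$-measurable, and $b_0=-r$. Since $b_t\perp S_t$, we have $\xi_t=(I-\Pi_t)(\zeta_t+\mathcal B(V_t)-b_t)$. With $\bar\delta=\delta+\varepsilon$ and $\bar\beta=\beta+\varepsilon$, it follows that

$$
\mathbb E_t\|\xi_t\|^2\le\bar\delta^2,\qquad\|\mathbb E_t\xi_t\|\le\bar\beta. \tag{6}
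$$

Set $a_t=\Pi_{t+1}b_t$ and $w_t=b_t-a_t$. Because $b_t+\xi_t\in S_{t+1}\cap S_t^\perp$, we obtain

$$
a_t\in S_{t+1}\cap S_t^\perp,\qquad w_t\perp S_{t+1},\qquad\|w_t\|\le\|\xi_t\|. \tag{7}
$$

Next, the error $e_s=\bar V_s-V^*$ satisfies $\|e_s-b_s\|=\|\gamma Pe_s\|\le\|e_s\|$. For $s\ge t$ we also have $\bar V_s-V_t\in S_s$, which is orthogonal to $b_s$. Expanding the square gives

$$
\|b_s\|^2\le2\langle e_s,b_s\rangle=2\langle V_t-V^*,b_s\rangle\qquad\text{for all }s\ge t. \tag{8}
$$

The first lemma reduces our task to finding one function in $S_n$ with a small residual.

**Lemma 1.** *We have $\|\bar V_n-V^*\|\le m_n/(1-\gamma)$. Consequently, $\mathcal E_n\le(\|m_n\|_2+\varepsilon)/(1-\gamma)$.*

The second lemma produces such a function by averaging. It adapts the summation of orthogonal gradients in Nemirovski's conjugate gradient method [14]; see [15] for a version with deterministic errors.

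**Lemma 2.** *For $t\le s<t+k$, let $c_s\in(0,1]$ be $\mathcal F_s$-measurable. Suppose that (6) holds at these indices, with $\bar\delta$ and $\bar\beta$ being $\mathcal F_t$-measurable. Then there is a random variable $N\ge0$ with $\mathbb E_tN^2\le4k\bar\delta^2$ such that*

$$
m_{t+k}\sum_sc_s\le\Big\|\sum_sc_sb_s\Big\|\le\Big(\sum_sc_s^2\|b_s\|^2\Big)^{1/2}+\bar\beta\sum_sc_s+N .
$$

See Section 4.7 for the proofs of both lemmas.

### 4.2 Proof of Theorem 1

The main ingredient is a pathwise comparison with polynomial methods.

**Proposition 1.** *For any $n\ge1$, $p\in\mathcal P_{n-1}$ and $\eta\in(0,1)$,*

$$
m_n\le\sup_{\|W\|\le\eta}\big\|p\big((I+W)^{-1}Q\big)\big\|\,\|r\|+\Big(1+\frac1\eta\Big)\max_{t<n}\|\xi_t\| .
$$

See Section 4.3 for the proof.

We may assume that $\rho<1$. Fix $\rho_1\in(\rho_*,\rho)$ and $\tau\in(0,\frac14)$ with $\rho_1^{1-2\tau}\le\rho$. In this proof, $C$ denotes constants that depend only on $(P,\gamma,\rho)$. We divide the analysis of the run into three phases.

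**Phase 1: the fast rate.** By the definition of $\rho_*$, there are $d\ge1$ and $p\in\mathcal P_d$ with $\max_{\operatorname{spec}Q}|p|<\rho_1^d$. By the spectral radius formula, after replacing $p$ by a power and $d$ by the corresponding multiple, we have $\|p(Q)\|<\rho_1^d$. By continuity, there is an $\eta\in(0,1)$ such that $\|p((I+W)^{-1}Q)\|\le\rho_1^d$ whenever $\|W\|\le\eta$.

Apply Proposition 1 at time $t$ to the polynomial $p^{\lfloor(t-1)/d\rfloor}$. Since $\mathbb E\max_{s<t}\|\xi_s\|^2\le t\bar\delta^2$, Lemma 1 gives

$$
\mathcal E_t\le C\rho_1^t\|r\|+C\sqrt t\,\bar\delta\qquad\text{for all }t\ge1. \tag{9}
$$

Let $L=\lceil4/(1-\gamma)\rceil$. For $n<L/\tau$, the bound (9) already implies (4). Otherwise set $k=L\lfloor\tau n/L\rfloor$, so that $\tau n/2\le k\le\tau n$. Then (9) gives

$$
\mathcal E_{n-2k}\le C\rho^n\|r\|+C\sqrt n\,\bar\delta.
$$

**Phase 2: removing the factor $\sqrt n$.** Theorem 3(a) gives $\mathcal E_{t+L}\le\frac12\mathcal E_t+C\bar\delta$ for every $t$. We apply this $k/L$ times. Since $2^{-k/L}\sqrt n\le C$, we obtain

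$$
\mathcal E_{n-k}\le C\rho^n\|r\|+C\bar\delta. \tag{10}
$$

**Phase 3: the sharp floor.** By (8), we have $\|b_s\|\le2\|V_{n-k}-V^*\|$ for all $s\ge n-k$. Lemma 2 with $t=n-k$ and $c_s=1$ then gives

$$
\|m_n\|_2\le\bar\beta+\frac{2\,\mathcal E_{n-k}+2\bar\delta}{\sqrt k}.
$$

Substituting (10), using $k\ge\tau n/2$, and applying Lemma 1 proves (4). ∎

### 4.3 Proof of Proposition 1

We show that the features span a Krylov space of a perturbed operator. This point of view is standard for inexact matrix–vector products [8–11]. Here the perturbation is built from the LSTD residuals.

Let $\omega=\max_{t<n}\|\xi_t\|$. If $a_t=0$ for some $t<n$, then $m_n\le\|w_t\|\le\omega$ and we are done. Otherwise $a_0,\dots,a_{n-1}$ are non-zero and mutually orthogonal, and $\dim S_t=t$ for $t\le n$. The smallest norm in their affine hull is

$$
h=\Big(\sum_{t<n}\|a_t\|^{-2}\Big)^{-1/2},
$$

attained with the convex weights $h^2/\|a_t\|^2$. Averaging the functions $\bar V_t$ with these weights and using (7) gives $m_n\le h+\omega$. If $h\le\omega/\eta$, the claim follows.

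Suppose then that $h>\omega/\eta$, and define

$$
Wf=\sum_{t<n}\frac{\langle a_t,f\rangle}{\|a_t\|^2}\,w_t,\qquad \widetilde Q=(I+W)^{-1}Q .
$$

The Hilbert–Schmidt norm of $W$ is at most $\omega/h<\eta$, so $\widetilde Q$ is well defined. Since $(I+W)a_t=b_t$ and $Q\bar V_t=b_t-b_0$, we have

$$
\widetilde Q\,\bar V_t=a_t-a_0\qquad\text{for }1\le t<n. \tag{11}
$$

The right-hand sides are linearly independent. Hence $\bar V_1,\dots,\bar V_t$ form a basis of $S_t$ for each $t<n$, and (11) implies $\widetilde QS_t\subset S_{t+1}$. As $a_0\in S_1$, it follows that $\widetilde Q^ja_0\in S_{n-1}$ for $0\le j\le n-2$.

Write $p(z)=1+zp_1(z)$. Then $p_1(\widetilde Q)a_0\in S_{n-1}$. By (11), the vector $p(\widetilde Q)a_0$ lies in the affine hull of $a_0,\dots,a_{n-1}$. Therefore

$$
h\le\|p(\widetilde Q)a_0\|\le\|p(\widetilde Q)\|\,\|r\|,
$$

which together with $m_n\le h+\omega$ completes the proof. ∎

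### 4.4 Proof of Theorem 2

We use two pathwise estimates, valid for errors of any size.

**Proposition 2.** *Every run of KBB has the following properties.*

*(a) There are numbers $\kappa_t\ge0$ such that $\|b_{t+1}\|\le\kappa_t\|b_t\|+\|\xi_t\|$ for all $t$, and*

$$
\sum_{t\in J}\log(1+\kappa_t^2)\le D_{|J|}\qquad\text{for every finite set } J\text{ of rounds.}
$$

*(b) For all $n\ge0$,*

$$
\|b_n\|\le\Gamma_n\|r\|+\sum_{t<n}(\Gamma_{n-t}+\Gamma_{n-t-1})\|\xi_t\|. \tag{12}
$$

See Section 4.5 for the proof. Part (b) gives the rate, but it may amplify the errors greatly. We use part (a) to remove this amplification during the last $k$ rounds.

**The first $n$ rounds.** On $[0,1]$, the function $2x(1-x)^2(1+x)^3$ has maximum $27/32$, attained at $x=\frac12$. Hence $\frac x{1-x}\le\frac12(1-x^2)^{-3}$ on $[0,1)$. For $j>k$, we have $\gamma^2\sigma_j^2\le D_k/k\le1/25$, so that $\frac{\gamma\sigma_j}{1-\gamma\sigma_j}\le\frac14$. It follows that

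$$
\Gamma_j\le2^{-j}e^{3D_k}\le2^{-j}e^{3k/25}\qquad\text{for all }j\ge0. \tag{13}
$$

By (12) and Minkowski's inequality, $(\mathbb E\|b_n\|^2)^{1/2}\le\Gamma_n\|r\|+4e^{3k/25}\bar\delta$. Set $y=2e^{-k/8}\|b_n\|$. Since $e^{k/8}\ge2$ and $\sqrt k\,e^{-k/200}\le10e^{-1/2}$, we find that

$$
\|y\|_2\le\Gamma_n\|r\|+8e^{-k/200}\bar\delta\le\Gamma_n\|r\|+\frac{49\,\bar\delta}{\sqrt k}. \tag{14}
$$

**Many of the next $k$ residuals are small.** In the rest of this proof, sums run over $n\le s<n+k$. Let $\bar\xi=\frac1k\sum_s\|\xi_s\|$. For $x>0$, define $c_s=c_s(x)=x/(x+\|b_s\|)$. We claim that

$$
x\ge\max\{8\bar\xi,\,y\}\quad\Longrightarrow\quad\sum_sc_s\ge\frac k2. \tag{15}
$$

Put $v_s=c_s+\|\xi_s\|/x$ and $L_s=\log(1+\kappa_s^2)$. Note that $\kappa_s^2/(1+\kappa_s^2)=1-e^{-L_s}\le L_s$. Proposition 2(a) therefore gives

$$
\frac{c_s}{c_{s+1}}=\frac{x+\|b_{s+1}\|}{x+\|b_s\|}\le v_s+\kappa_s\le e^{L_s/2}\big(v_s+\sqrt{L_s}\big).
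$$

Take logarithms, use $\log u\le u-1$, and sum over $s$. Since $\sum_sL_s\le k/25$, Cauchy–Schwarz gives $\sum_s\sqrt{L_s}\le k/5$. Thus

$$
\log\frac{c_n}{c_{n+k}}\le\frac k{50}+\sum_sc_s+\frac k8+\frac k5-k .
$$

On the other hand, $c_{n+k}\le1$ and $1/c_n\le1+\frac12e^{k/8}\le e^{k/8}$, so the left side is at least $-k/8$. Hence $\sum_sc_s\ge0.53k$, which proves (15).

**Averaging.** If $b_n=0$, then $m_{n+k}=0$. We therefore work on the $\mathcal F_n$-measurable event $\{b_n\ne0\}$. Let $x_0=16\bar\delta+y$. The weights $c_s(x_0)$ are $\mathcal F_s$-measurable and satisfy $c_s(x_0)\|b_s\|\le x_0$. Let $N$ be the variable that Lemma 2 associates with them.

If $\bar\xi\le2\bar\delta$, then (15) applies to $x_0$. Lemma 2 and $k\ge4$ give

$$
m_{n+k}\le\bar\beta+\frac2k\big(\sqrt k\,x_0+N\big)\le\bar\beta+y+\frac{32\,\bar\delta}{\sqrt k}+\frac{2N}k .
$$

If $\bar\xi>2\bar\delta$, apply (15) to $x=8\bar\xi+y$. Some index $s$ has $c_s(x)\ge\frac12$, and so

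$$
m_{n+k}\le\|b_s\|\le x\le y+16(\bar\xi-\bar\delta)_+ .
$$

By (6), $\bar\xi-\bar\delta$ is at most the average of the martingale differences $\|\xi_s\|-\mathbb E_s\|\xi_s\|$. Hence $\|(\bar\xi-\bar\delta)_+\|_2\le\bar\delta/\sqrt k$. Combining the two cases yields

$$
\|m_{n+k}\|_2\le\bar\beta+\|y\|_2+(32+4+16)\frac{\bar\delta}{\sqrt k}.
$$

The bound (5) now follows from (14) and Lemma 1. ∎

### 4.5 Proof of Proposition 2

Write $K=\gamma P$. Call round $t$ *idle* if $S_{t+1}=S_t$. In an idle round we have $b_{t+1}=b_t=w_t$, and we set $\kappa_t=0$.

In any other round, let $q_t$ be a unit vector spanning $S_{t+1}\cap S_t^\perp$, and write $a_t=\alpha_tq_t$. By (3), there is a unique $u_t\in S_{t+1}$ such that

$$
Qu_t=q_t+\ell_t\qquad\text{with }\ell_t\perp S_{t+1}.
$$

The residual of $\bar V_t-\alpha_tu_t$ is $w_t-\alpha_t\ell_t$, which is orthogonal to $S_{t+1}$. By uniqueness of the LSTD solution,

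$$
b_{t+1}=w_t-\alpha_t\ell_t. \tag{16}
$$

Setting $\kappa_t=\|\ell_t\|$ and using (7) gives the recursion in part (a).

**Volumes.** Let $J$ be a set of $j$ non-idle rounds. Define

$$
\theta_t=\langle u_t,q_t\rangle=\langle u_t,Qu_t\rangle>0,\qquad\Theta=\prod_{t\in J}\theta_t,\qquad v=\Big\|\bigwedge_{t\in J}u_t\Big\|.
$$

Here the norm of an exterior product is the square root of the Gram determinant of its factors. The vector $u_t$ is at distance $\theta_t$ from $S_t$, and $S_t$ contains every earlier $u_s$. Hence $v\ge\Theta$.

Let $X=\operatorname{span}\{u_t:t\in J\}$, and let $K_X$ be the compression of $K$ to $X$. For $s<t$, we have $\langle u_s,Qu_t\rangle=0$, because $Qu_t\perp S_t$. The matrix $(\langle u_s,Qu_t\rangle)_{s,t\in J}$ is thus triangular, and its determinant is

$$
\Theta=v^2\det(I-K_X)\ge v^2\prod_{i\le j}(1-\gamma\sigma_i).
$$

The last step uses Weyl's inequality: the $i$-th smallest singular value of $I-K_X$ is at least $1-\gamma\sigma_i$. Since $\Theta\le v$, we get $v\le\prod_{i\le j}(1-\gamma\sigma_i)^{-1}$. Consequently,

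$$
\Big\|\bigwedge_{t\in J}Ku_t\Big\|\le v\prod_{i\le j}\gamma\sigma_i\le\Gamma_j. \tag{17}
$$

**Completing part (a).** The matrix $M=(\langle u_s,u_t\rangle-\langle Ku_s,Ku_t\rangle)_{s,t\in J}$ is positive definite. Comparing the singular values of $K|_X$ with those of $K$ gives

$$
\det M\ge v^2\prod_{i\le j}(1-\gamma^2\sigma_i^2)\ge\Theta^2e^{-D_j}.
$$

Since $Ku_t=u_t-Qu_t$ and $\|Qu_t\|^2=1+\kappa_t^2$, the diagonal entries satisfy

$$
M_{tt}=2\theta_t-(1+\kappa_t^2)\le\frac{\theta_t^2}{1+\kappa_t^2}.
$$

Hadamard's inequality $\det M\le\prod_tM_{tt}$ now gives $\prod_{t\in J}(1+\kappa_t^2)\le e^{D_j}$. Adding idle rounds to $J$ leaves the left side unchanged and cannot decrease the right side.

**Proof of part (b).** Let $t_0\in\{0,\dots,n\}$ be the smallest index such that none of the rounds $t_0,\dots,n-1$ is idle. Let $\Omega_{t_0}$ be the exterior product of an orthonormal basis of $S_{t_0}$, and set $\Omega_{t+1}=\Omega_t\wedge q_t$. For $t_0\le t\le n$, define

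$$
U_t=Ku_t\wedge\dots\wedge Ku_{n-1},\qquad Z_t=\Omega_t\wedge b_t\wedge U_t,
$$

with empty products equal to one. Then $\|Z_n\|=\|b_n\|$, and $\|U_t\|\le\Gamma_{n-t}$ by (17).

We have $Ku_t=u_t-q_t-\ell_t$, so (16) shows that $b_{t+1}-w_t-\alpha_tKu_t\in S_{t+1}$. The exterior product with $\Omega_{t+1}$ annihilates $S_{t+1}$. Using also $\alpha_tq_t=b_t-w_t$, we obtain

$$
\begin{aligned}
Z_{t+1}&=\Omega_{t+1}\wedge w_t\wedge U_{t+1}+\Omega_t\wedge(\alpha_tq_t)\wedge U_t\\
&=Z_t+\Omega_{t+1}\wedge w_t\wedge U_{t+1}-\Omega_t\wedge w_t\wedge U_t .
\end{aligned}
$$

By Fischer's determinant inequality, the norm is submultiplicative on exterior products of vectors. Summing over $t$ and using (7), we find that

$$
\|b_n\|\le\Gamma_{n-t_0}\|b_{t_0}\|+\sum_{t=t_0}^{n-1}(\Gamma_{n-t}+\Gamma_{n-t-1})\|\xi_t\|.
$$

If $t_0=0$, this is (12). Otherwise round $t_0-1$ is idle, so $\|b_{t_0}\|\le\|\xi_{t_0-1}\|$. The first term is then covered by the summand $t=t_0-1$ in (12). ∎

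### 4.6 Proof of Theorem 3

Sums run over $t\le s<t+k$, and we set $R=\|\sum_sb_s\|$.

**Part (a).** Let $\Delta=\|V_t-V^*\|$. Summing (8) gives $\sum_s\|b_s\|^2\le2\Delta R$. Lemma 2 with $c_s=1$ yields

$$
R\le\sqrt{2\Delta R}+k\bar\beta+N\le\Delta+\tfrac12R+k\bar\beta+N .
$$

Hence $m_{t+k}\le R/k\le2\Delta/k+2\bar\beta+2N/k$. Taking $\|\cdot\|_2$ and applying Lemma 1 proves the claim.

**Part (b).** For $s\ge t$ and any $f$, the vector $z=(I-\Pi_s)f$ is orthogonal to $S_t$. Thus

$$
\|z\|^2=\langle z,f\rangle\le\langle z,Q^{-1}z\rangle^{1/2}\|f\|_Q\le\|z\|\,\|f\|_Q/\sqrt{\lambda_t}.
$$

It follows that (6) holds at all indices $s\ge t$, with $\bar\delta=(\delta+\varepsilon)/\sqrt{\lambda_t}$ and $\bar\beta=(\beta+\varepsilon)/\sqrt{\lambda_t}$.

Next, $a_s=\Pi_{s+1}(b_s-b_{s+1})$ and $b_s-b_{s+1}\perp S_t$, so $\|a_s\|^2\le\Lambda_t\|\bar V_s-\bar V_{s+1}\|_Q^2$. The functions $\bar V_s$ are $Q$-orthogonal projections of $V^*$ onto nested spaces. By Pythagoras, $\sum_s\|a_s\|^2\le\Lambda_t\|\bar V_t-V^*\|_Q^2$. Lemma 2 and (7) now give

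$$
(\mathbb E_tR^2)^{1/2}\le\sqrt{\Lambda_t}\,\|\bar V_t-V^*\|_Q+k\bar\beta+3\sqrt k\,\bar\delta .
$$

Since $\sum_sb_s\perp S_t$, the projection property also gives

$$
\|\bar V_{t+k}-V^*\|_Q\le\Big\|\frac1k\sum_s\bar V_s-V^*\Big\|_Q\le\frac R{k\sqrt{\lambda_t}}.
$$

Finally, $\|\bar V_t-V^*\|_Q\le\|V_t-V^*\|_Q$. Replacing $\bar V_{t+k}$ by $V_{t+k}$ adds at most $\varepsilon\le2\varepsilon/\lambda_t$ to the root-mean-square error. ∎

### 4.7 Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Fix $V\in S_n$ and let $z=\mathcal B(V)$. Both $f=V-V^*$ and $f=V-\bar V_n$ satisfy $\langle f,Qf\rangle=\langle f,z\rangle$. In the second case, this is because $Qf=z-b_n$ and $b_n\perp S_n$.

By (3), both vectors lie in the set $\{f:(1-\gamma)\|f\|^2\le\langle f,z\rangle\}$, which is a ball of diameter $\|z\|/(1-\gamma)$. Their difference is $\bar V_n-V^*$, so minimizing over $V$ proves the first claim. The second follows from LSTD-Err and the bound on $\|Q^{-1}\|$ in (3). ∎

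**Proof of Lemma 2.** The function $\sum_sc_s\bar V_s/\sum_sc_s$ belongs to $S_{t+k}$ and has residual $\sum_sc_sb_s/\sum_sc_s$. This gives the first inequality.

The vectors $b_s+\xi_s\in S_{s+1}\cap S_s^\perp$ are mutually orthogonal, so

$$
\Big\|\sum_sc_s(b_s+\xi_s)\Big\|\le\Big(\sum_sc_s^2\|b_s\|^2\Big)^{1/2}+\Big(\sum_s\|\xi_s\|^2\Big)^{1/2}.
$$

Subtracting $\sum_sc_s\xi_s$ and using (6) gives the second inequality, with

$$
N=\Big(\sum_s\|\xi_s\|^2\Big)^{1/2}+\Big\|\sum_sc_s(\xi_s-\mathbb E_s\xi_s)\Big\| .
$$

Each of these two terms has conditional second moment at most $k\bar\delta^2$. For the second term, this follows from the orthogonality of martingale differences. ∎

## 5 Discussion

We have shown that statistical errors do not change the convergence rate of Krylov–Bellman boosting on any stationary chain. They produce a floor proportional to the regression bias and the LSTD error, and a variance term that vanishes as the rounds accumulate. This answers the question about non-reversible chains raised in [1], and it identifies the chains on which KBB is super-linear.

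Several questions remain. The constant $C$ in Theorem 1 is not explicit, and it would be useful to extend Theorem 2 to operators with large essential norm. The optimal coefficient of $\varepsilon/(1-\gamma)$ lies between one and two. Finally, as in [1], we have treated the LSTD accuracy as an input. A complete sample complexity theory would have to control it for adaptively chosen features, ideally with data shared between rounds.

## A Proofs of the lower bounds

In parts (a) and (d), we use the fact that error-free KBB has $V_n\in\operatorname{span}\{r,Pr,\dots,P^{n-1}r\}$, which follows by induction on $n$.

### A.1 Proof of Theorem 4(a)

We may assume that $\rho_*>0$, so that $L^2(\mu)$ is infinite-dimensional.

**Reduction to the essential spectrum.** Let $A$ be the left essential spectrum of $Q$. It consists of the $z$ for which $Q-z$ is not bounded below on any closed subspace of finite codimension. It is a non-empty compact subset of $\operatorname{spec}Q$, symmetric about the real axis.

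Let $G$ be the unbounded component of $\mathbb C\setminus A$. On $G$, the operator $Q-z$ is semi-Fredholm, and it is invertible for large $|z|$. Hence $G\cap\operatorname{spec}Q$ is discrete in $G$ [17, Ch. IV, §5]. Removing a discrete set from a domain affects neither the existence nor the values of its Green function. By Section 2.3, we conclude that $\rho(A)=\rho_*$. In particular, $A$ is infinite.

Choose $z_0,\dots,z_n\in A$ to maximize $\prod_{i<j}|z_i-z_j|$. By maximality, the associated Lagrange polynomials are bounded by one on $A$. Define a norm on polynomials of degree at most $n$ by $|p|_*^2=\sum_j|p(z_j)|^2$. Lagrange interpolation gives

$$
\rho_*^n\le\max_A|p|\le\sqrt{n+1}\,|p|_*\qquad\text{for all }p\in\mathcal P_n. \tag{18}
$$

**Construction of the reward.** Fix $\tau>0$. For each $j$, choose two complex unit vectors $x_j=u_j+iv_j$ and $x_j'=u_j'+iv_j'$ whose images under $Q-z_j$ have norm at most $\tau$. By the definition of $A$, each vector can be taken orthogonal to the real and imaginary parts of all those chosen before it. Multiply each vector $x$ by a phase so that $\int x^2d\mu\ge0$. Then all the real and imaginary parts are mutually orthogonal, and $\|u_j\|^2,\|u_j'\|^2\ge\frac12$.

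Let $f=\sum_j(u_j+v_j')$, so that $\|f\|^2\le\frac32(n+1)$. For a real polynomial $p$ of degree at most $n$,

$$
p(Q)f=\sum_j\Big\{\operatorname{Re}\big(p(z_j)x_j\big)+\operatorname{Im}\big(p(z_j)x_j'\big)\Big\}+O(\tau|p|_*),
$$

with an implied constant independent of $p$ and $\tau$. In this sum, the coefficient of $u_j$ is $\operatorname{Re}p(z_j)$ and the coefficient of $u_j'$ is $\operatorname{Im}p(z_j)$. The sum therefore has norm at least $|p|_*/\sqrt2$.

Take $\tau$ small, and let $r$ be a bounded function sufficiently close to $f$. Then $\|r\|\le\frac43\sqrt{n+1}$, and $\|p(Q)r\|\ge\frac23|p|_*$ for all $p\in\mathcal P_n$. We have $\mathcal B(V_n)=-p(Q)r$ for some such $p$. Using $\|Q\|\le2$ and (18), we conclude that

$$
\|V_n-V^*\|\ge\frac12\|p(Q)r\|\ge\frac{\rho_*^n}{3\sqrt{n+1}}\ge\frac{\rho_*^n}{4(n+1)}\|r\|. \qquad∎
$$

### A.2 Proof of Theorem 4(b) and (c)

For the first claim in (b), take $r\equiv\beta$ and let the regression always return zero. Then $\|\zeta_t\|=\beta$ and $V_t=0$, while $V^*\equiv\beta/(1-\gamma)$.

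For the second claim, take $r\equiv1$ with exact regression. For $t\ge1$, let the LSTD routine return $V_t\equiv(1+\varepsilon)/(1-\gamma)$. Then $S_t$ consists of the constants, $\bar V_t=V^*$, and $\mathcal B(V_t)\equiv\varepsilon$.

For (c), take $r\equiv\delta/\sqrt n$ with exact LSTD. Independently in each round, let the regression return $(n+1)\mathcal B(V_t)$ with probability $1/(n+1)$, and zero otherwise. Then $\mathcal B(V_t)\in\{-r,0\}$, so the regression is unbiased with mean-squared error at most $n\|r\|^2=\delta^2$. With probability $(n/(n+1))^n\ge1/e$, we have $V_n=0$, and the error is then $\delta/((1-\gamma)\sqrt n)$. ∎

### A.3 Proof of Theorem 4(d)

Fix $\vartheta\in(0,1)$ with $\vartheta^n>\frac12$. Set $p_j=\vartheta\sigma_{j+1}$ for $1\le j\le n$, and $p_0=p_{n+1}=0$. Take states $0,\dots,n$, each of mass $\tau$, and one further state $\partial$ carrying the remaining mass. Define the transitions as follows.

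- From $j$, move to $j-1$ with probability $p_j$, and to $\partial$ otherwise.
- From $\partial$, move to each $j$ with probability $\tau(1-p_{j+1})/\mu(\partial)$, and stay at $\partial$ otherwise.

For small $\tau$, this is a Markov chain with stationary distribution $\mu$.

Consider the orthonormal basis $f_j=\mathbf 1_{\{j\}}/\sqrt{\mu(j)}$. As $\tau\to0$, the matrix of $P$ in this basis converges to that of the map

$$
f_\partial\mapsto f_\partial,\qquad f_{j-1}\mapsto p_jf_j\quad(1\le j\le n),\qquad f_n\mapsto0.
$$

The limit has singular values $1,p_1,\dots,p_n,0$. Since $\|P\|=1$ for every $\tau$, the singular values of $P$ are at most the prescribed ones when $\tau$ is small.

Take $r=f_0$. In these coordinates, $\operatorname{span}\{r,\dots,P^{n-1}r\}$ converges to $\operatorname{span}\{f_0,\dots,f_{n-1}\}$, and the $f_n$-coordinate of $V^*$ converges to $\gamma^np_1\cdots p_n$. For small $\tau$, the distance from $V^*$ to the Krylov space therefore exceeds $\frac12\gamma^n\sigma_2\cdots\sigma_{n+1}$. ∎
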